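# Cube-Root Limits of Batch Minimum Classification Error Learning for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Afify, Li, and Jiang analyzed minimum classification error (MCE) learning of two Gaussian means through its expected update. There the classifier approaches the Bayes error while the means drift apart. We determine how much of this survives on a fixed training set of size $N$, for equiprobable classes with a known common spherical covariance. In any fixed dimension, with probability close to one, every point reachable by continuous descent from a proper initialization has gradient at least $c/N$ or excess error at least $cN^{-2/3}$. The exponent $2/3$ is sharp, whereas maximum likelihood has excess error of order $1/N$. For the gradient flow in one dimension with Gaussian smoothing, we obtain exact limit laws. After a logarithmic transient, the excess error grows like $\tau^{1/4}/N$ in the training time $\tau$, until $\tau$ is of order $N^{4/3}$. The final threshold is found by following the minimum of a smoothed Brownian motion with parabolic drift as the smoothing is removed. Almost surely the end point is not even a local minimum of the path. In the long run the flow therefore makes order $N^{1/3}$ more training errors than the best threshold.**

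***Index Terms*—Convergence analysis, cube-root asymptotics, discriminative learning, mean drift, minimum classification error, scale space.**

## I. Introduction

Minimum classification error (MCE) learning [2] trains a classifier by descent on a smoothed count of its errors. Afify, Li, and Jiang [1] studied it for two Gaussian classes on the line. In their difference equations the threshold tends to its optimal value, while the distance between the means grows without bound. They called this mean drift and linked it to the one-step variance of the online update. They also argued that the batch update obeys the same equations when the training set is large.

That argument fixes the number of iterations and lets the sample size $N$ grow. In practice the training set is fixed and the iterations continue. The order matters, because the distance between the means is the reciprocal of a smoothing bandwidth. Mean drift gradually removes the smoothing and exposes the noise in the training error.

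The closest statistical results concern global minimizers. The minimizer of the unsmoothed training error has excess error of order $N^{-2/3}$ [3], [4]. The minimizer at a suitable prescribed bandwidth is asymptotically normal [5]. These results do not describe a local method that chooses its own bandwidth, and they leave open whether such a method can stop at a better classifier. Recent lower bounds for overtraining on Gaussian mixtures [6] concern interpolating classifiers, which do not exist in fixed dimension for large $N$.

We consider equiprobable classes with a known common spherical covariance, and initial means that are correctly ordered. Our contributions are as follows.

- A lower bound for all continuous descent methods in any fixed dimension. Reducing the gradient below a small multiple of $1/N$ forces an excess error of order at least $N^{-2/3}$. This holds even from the maximum likelihood (ML) estimate, and from there the order is attained.
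- Limit laws for the gradient flow in one dimension with Gaussian smoothing. They give the cost of mean drift before, at, and after the critical training time $N^{4/3}$.
- A proof that this flow, with probability tending to one, does not minimize the training error in the long run. The surplus number of errors, divided by $N^{1/3}$, has a strictly positive limit in law.

Section II formulates the problem, and Section III states and discusses the results. Section IV relates them to other work, and Section V concludes. The proofs are in the appendices.

## II. Algorithm Formulation

The training pairs $(x_i,y_i)$, $i\le N$, are independent. The label $y=\pm1$ is uniform, and $x\sim\mathcal N(y\theta e_1,I_d)$, with $\theta>0$ and $d$ fixed. Any two distinct Gaussian classes with a common spherical covariance take this form after a change of coordinates. The model means $\mu=(\mu_0,\mu_1)$ decide $+1$ when

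$$g_\mu(x)=(\mu_1-\mu_0)\cdot\Big(x-\frac{\mu_0+\mu_1}{2}\Big)>0 .$$

We write $\mathcal E(\mu)$ for the error probability minus the Bayes error $\Phi(-\theta)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The MCE objective is

$$L_N(\mu)=\frac1N\sum_{i=1}^N S\big(-y_i\,g_\mu(x_i)\big),\tag{1}$$

where $S$ is either $\Phi$, as in [1], or the logistic sigmoid. The batch rule [1, eq. (29)] is gradient descent on (1) with step $\epsilon$. Its small-step limit, with $n$ iterations corresponding to time $\tau=\epsilon n$, is

$$d\mu/d\tau=-\nabla L_N(\mu).\tag{2}$$

This flow exists for all time, since $L_N$ is smooth and bounded.

Put $w=(\mu_1-\mu_0)\cdot e_1$. The initial point $\mu^N$ may depend on the data. We always assume that it is *proper*, meaning that it converges in probability to a fixed $\mu^*$ with $w>0$. The ML estimate is proper. A point is *reachable* if a continuous path leads to it from $\mu^N$ along which $L_N$ is nonincreasing.

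Write $x=(u,x_\perp)$ and $\xi=(1,x_\perp)$. When $w>0$ we have $g_\mu(x)=(u-a\cdot\xi)/h$, with $h=1/w$ and $a\in\mathbb R^d$. For $d=1$, $a$ is the threshold $t=(\mu_0+\mu_1)/2$. Let $G$ have distribution function $S$. For any function $f$ on $\mathbb R^d$, we denote its smoothing by a second argument:

$$f(z,b)=E_G\,f(z+bGe_1),\qquad b\ge0.\tag{3}$$

If $R_N(a)$ is the fraction of training errors, then $L_N(\mu)=R_N(a,h)$. This is the Parzen window view of MCE [7]. The true error is

$$R(a)=\frac12\left[\Phi\Big(\frac{a_1-\theta}{\sqrt{1+|a_\perp|^2}}\Big)+\Phi\Big(\frac{-a_1-\theta}{\sqrt{1+|a_\perp|^2}}\Big)\right].\tag{4}$$

It is less than $1/2$, tends to $1/2$ at infinity, and has its only minimizer at $0$, with Hessian $\kappa I$. The curvature $\kappa$ and the relevant length scale $\ell$ are

$$\kappa=\theta\phi(\theta),\qquad \ell=\big(\theta^2\phi(\theta)N\big)^{-1/3}.\tag{5}$$

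We use the coordinates $z=a/\ell$ and $b=h/\ell$, and define

$$F_N(z)=\frac{R_N(\ell z)-R_N(0)}{\kappa\ell^2},\qquad F(z)=\frac{|z|^2}{2}+B(z).\tag{6}$$

Here $B$ is the continuous centered Gaussian field with $B(0)=0$ and $E(B(z)-B(z'))^2=\nu(z-z')$, where $\nu$ is the norm $\nu(z)=E|z\cdot\xi|$. For $d=1$, $B$ is two-sided Brownian motion. Appendix A shows that $F_N$ converges to $F$.

## III. Algorithm Analysis

### A. Lower Bound

The first result applies to every descent path at once, including paths chosen with knowledge of the true distribution. It is proved in Appendix B.

*Theorem 1:* Fix $d\ge1$, either sigmoid, a proper initialization, and $\eta>0$. There is $c>0$ such that for all large $N$, with probability at least $1-\eta$, every reachable $\mu$ satisfies

$$\|\nabla L_N(\mu)\|\ge c/N\qquad\text{or}\qquad \mathcal E(\mu)\ge cN^{-2/3}.\tag{7}$$

Conversely, let $\mu^N$ be the ML estimate. There is $C$ such that for all large $N$, with probability at least $1-\eta$, there are reachable points with arbitrarily small gradient and $\mathcal E(\mu)\le CN^{-2/3}$.

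The ML estimate has excess error $O_P(1/N)$. Descending from it until the gradient vanishes thus loses a factor of order at least $N^{1/3}$.

The obstruction is geometric. The point $(z,b)=(0,0)$ represents the Bayes classifier with infinitely distant means. It is enclosed by a surface on which the training objective is lower than at the point itself, so a descent path cannot approach it.

### B. Transient Analysis

We now take $d=1$ and $S=\Phi$. The smoothing (3) then obeys the heat equation $\partial_bf=b\,\partial_z^2f$. Equation (2) gives $t'=-\frac12\partial_tL_N$ and $w'=-2\partial_wL_N$, that is,

$$\frac{dt}{d\tau}=-\frac12\,\partial_tR_N(t,h),\qquad \frac{d(h^{-4})}{d\tau}=8\,\partial_t^2R_N(t,h).\tag{8}$$

The threshold relaxes quickly to a local minimum, and the curvature there slowly reduces the bandwidth. The following lemma, proved in Appendix C, constructs the limiting path.

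*Lemma 1:* Almost surely there is a unique continuous $X:(0,\infty)\to\mathbb R$ with $\partial_zF(X(b),b)=0$. It is smooth, and $J(b)=\partial_z^2F(X(b),b)$ is positive. The limit $Z=\lim_{b\downarrow0}X(b)$ exists and is nonzero. The function

$$\Psi(b)=\int_b^\infty\frac{4\,dv}{v^5J(v)}$$

is a decreasing bijection of $(0,\infty)$.

Let $\beta=\Psi^{-1}$, and let $\Rightarrow$ denote convergence in law. We say that a process $Y_N(\tau)$ *settles at* $Y$ if, whenever $\tau_N/N^{4/3}\to\infty$,

$$\Big(\inf_{\tau\ge\tau_N}Y_N(\tau),\ \sup_{\tau\ge\tau_N}Y_N(\tau)\Big)\Rightarrow(Y,Y).$$

*Theorem 2:* Let $d=1$ and $S=\Phi$, and run (2) from a proper initialization. Let $\tau_N$ be deterministic.

(a) If $\liminf\kappa\tau_N/\log N>1$ and $\tau_N=o(N^{4/3})$, then $w(\tau_N)/(8\kappa\tau_N)^{1/4}\to1$ in probability, and

$$\frac{N\,\mathcal E(\mu(\tau_N))}{(8\kappa\tau_N)^{1/4}}\Rightarrow\frac{\chi_1^2}{4\sqrt\pi\,\theta}.\tag{9}$$

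(b) If $8\kappa\ell^4\tau_N\to r\in(0,\infty)$, then $\ell^{-1}\big(t(\tau_N),h(\tau_N)\big)\Rightarrow\big(X(\beta(r)),\beta(r)\big)$.

(c) The process $t(\tau)/\ell$ settles at $Z$, and $\mathcal E(\mu(\tau))/(\kappa\ell^2)$ settles at $Z^2/2>0$.

The proof is in Appendix D. In regime (a), training sixteen times longer doubles the scale of the excess error. In regime (b), the speed of the mean drift itself becomes random.

### C. Error Analysis

One might expect this loss of accuracy to be the price of minimizing the training error. However, the training error is not minimized. Let

$$D_N(\tau)=N\big[R_N(t(\tau))-\min_tR_N(t)\big]$$

be the number of training errors beyond those of the best threshold.

*Theorem 3:* In the setting of Theorem 2, $Z$ is almost surely not a local minimizer of $F$. In particular $\Lambda=F(Z)-\min F$ is almost surely positive. Moreover,

$$\Big(\frac{\theta}{\phi(\theta)N}\Big)^{1/3}D_N(\tau)\quad\text{settles at}\quad\Lambda .$$

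The proof is in Appendix E. Near each of its local minima, and at infinitely many scales, a Brownian path resembles a slope with three narrow notches. Smoothing hides the notches, and the curve $X$ cannot end in the middle one.

### D. Discussion of Assumptions and Results

Theorem 1 covers any discrete algorithm whose objective is nonincreasing along the segments between iterates, whatever its search directions. Continuity cannot be dropped. Multiplying the distance between the ML means by a huge factor in one jump preserves the ML classifier and makes the gradient arbitrarily small. The theorem also does not exclude better rates from early stopping, or from the penalty on mean drift proposed in [1], since these need not make $\nabla L_N$ small.

Theorems 2 and 3 concern the flow (2). We make no claim about a fixed positive step over an unbounded horizon. We also have no closed form for the law of $Z$.

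## IV. Links to Other Estimators and Optimization Methods

The scaling (6) is that of Chernoff [3] and Kim and Pollard [4], whose estimator converges to the minimizer of $F$. By Theorem 3, the MCE flow has the same rate but almost surely selects a different point. The constant in (9) agrees with Horowitz's variance formula [5] at the bandwidth $(8\kappa\tau)^{-1/4}$. Part (a) adds that the algorithm selects this bandwidth and tracks the corresponding minimizer.

The continuation step in Lemma 1 uses the scale-space principle that Gaussian smoothing creates no new extrema in one dimension [8], [9]. Equation (8) is a form of single-loop Gaussian homotopy, in which descent also updates the smoothing parameter. Iwakiri *et al.* [10] motivated such methods by the maximum principle and bounded their time to approximate stationarity. Deterministic examples in which smoothing prefers a wide valley to a narrow global minimum are known; see [11]. Theorem 3 shows that for MCE, missing the global minimum has probability tending to one.

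## V. Summary

For two equiprobable Gaussian classes with a known common spherical covariance, continuous descent on the MCE objective from a proper initialization cannot combine a vanishing gradient with excess error $o_P(N^{-2/3})$. In one dimension with Gaussian smoothing, the gradient flow reaches this level at training time of order $N^{4/3}$. It then stays near a threshold that is less accurate than the ML threshold and makes order $N^{1/3}$ avoidable training errors.

## Appendix A

This appendix collects the tools used in the proofs. Put $\|f\|_p=\sup_z|f(z)|/(1+|z|)^p$. Differentiating the kernel in (3) shows that any derivative $D^j$ of order $j\ge0$ in $(z_1,b)$ satisfies

$$|D^jf(z,b)|\le C\|f\|_p\,b^{-j}(1+|z|+b)^p .\tag{10}$$

Write $F_N=M_N+B_N$, where $M_N=EF_N$. By (4),

$$c\min(|a|^2+h^2,1)\le R(a,h)-R(0)\le C(|a|^2+h^2).\tag{11}$$

For $h=0$ this follows from the properties listed after (4). For $h>0$, average over $G$, using the event $\{|G|\ge1,\ Ga_1\ge0\}$ for the lower bound. Taylor's formula and (11) give $M_N\to|z|^2/2$ in $\|\cdot\|_3$.

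We use two results on the empirical process $\mathbb G_N=\sqrt N(P_N-P)$, indexed by VC-subgraph classes of bounded index.

- The expected supremum of $|\mathbb G_N|$ is at most a constant times the $L^2$ norm of the envelope [12, Theorem 2.14.1].
- Suppose the envelopes of $\{f_{N,z}:|z|\le\rho\}$ are bounded in $L^2$ and satisfy Lindeberg's condition. If $P(f_{N,z}-f_{N,z'})^2\le C|z-z'|$ and the covariances converge, then $\mathbb G_Nf_{N,z}$ converges weakly, in the uniform norm, to a continuous Gaussian process [12, Theorem 2.11.22].

Since $N\kappa^2\ell^3=\phi(\theta)$, we have $B_N(z)=\mathbb G_Nf_{N,z}$ with

$$f_{N,z}=y\,\big[1\{u\le\ell z\cdot\xi\}-1\{u\le0\}\big]\big/\sqrt{\phi(\theta)\ell}.$$

The variable $u$ is independent of $\xi$. Its density is bounded, continuous, and equal to $\phi(\theta)$ at zero. Hence $P(f_{N,z}-f_{N,z'})^2$ is at most $C|z-z'|$ and tends to $\nu(z-z')$, while $Pf_{N,z}\to0$. For $|z|\le\rho$, the envelope $1\{|u|\le\ell\rho|\xi|\}/\sqrt{\phi(\theta)\ell}$ is uniformly $o(\sqrt N)$ and has second moment at most $C\rho$.

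Thus $B_N\Rightarrow B$ on balls, and $E\sup_{|z|\le\rho}|B_N|\le C\sqrt\rho$ for all $\rho$ and $N$. Summing over dyadic shells gives

$$E\,\big\|\rho^{-1/2}B_N(\rho\,\cdot)\big\|_{2/3}\le C,\qquad E\sup_{|z|\ge\rho}\frac{|B_N(z)|}{(1+|z|)^{2/3}}\le C\rho^{-1/6}.\tag{12}$$

The same bounds pass to $B$. Therefore $B_N\Rightarrow B$ in $\|\cdot\|_{2/3}$.

Let $\Delta_N$ be the largest absolute difference between training and true error over all halfspace rules, including constant rules. It tends to zero in probability, by the first result above. The almost sure representation theorem [12, Theorem 1.10.4 and Addendum 1.10.5] realizes weak convergence to a separable limit as almost sure convergence of copies. We may therefore place the training sets on one probability space so that, almost surely,

$$\|B_N-B\|_{2/3}\to0,\quad\|F_N-F\|_3\to0,\quad\Delta_N\to0,\quad\mu^N\to\mu^*.\tag{13}$$

From now on we work on this space, and constants may depend on the outcome. In particular, $K=\sup_N\|B_N\|_{2/3}$ is finite. Probabilities of events that quantify over paths may be read as inner probabilities.

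By (10), $F_N(z,b)\to F(z,b)$ uniformly on bounded sets. The derivatives in $(z_1,b)$ converge uniformly on compact subsets of $\{b>0\}$. Also, for every $C_1$ there is $C_2$ such that, for large $N$,

$$F_N(z,b)\le C_1\quad\text{implies}\quad|z|+b\le C_2.\tag{14}$$

Indeed, (11) and $\Delta_N\to0$ first give $|a|^2+h^2\le1$. In that range, $F_N(z,b)\ge c(|z|^2+b^2)-CK(1+|z|+b)^{2/3}$.

Finally, we use Bulinskaya's lemma [13, Proposition 6.11]. A $C^1$ random field from an open subset of $\mathbb R^m$ to $\mathbb R^{m+1}$, whose one-point densities are locally uniformly bounded, almost surely has no zero.

## Appendix B

We prove Theorem 1, beginning with the enclosing surface. Let $\Gamma_\rho=\{(z,b):|z|^2+b^2=\rho^2,\ b\ge0\}$.

*Lemma 2:* Almost surely there is $\rho>0$ such that $F<0$ on $\Gamma_\rho$.

*Proof:* Let $Y=\int B(v)e^{-|v|^2}dv$. Then

$$\psi(z)=\mathrm{Cov}(B(z),Y)=\frac12\int[\nu(z)+\nu(v)-\nu(z-v)]e^{-|v|^2}dv$$

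is positive for $z\ne0$, because the integrand is nonnegative, and positive near $v=z$. So $\psi(z,b)$ has a positive minimum on $\Gamma_1$. The field $B-\psi Y/\mathrm{Var}\,Y$ is independent of $Y$. Taking $Y$ very negative shows that the event $\{\max_{\Gamma_1}B<-1\}$ has positive probability.

The fields $B^{(j)}(z)=2^{j/2}B(2^{-j}z)$ form a stationary Gaussian sequence. It is mixing, since $|\mathrm{Cov}(B^{(j)}(z),B(z'))|\le2^{-j/2}\nu(z)$. By the ergodic theorem, the event occurs for infinitely many $B^{(j)}$. For $\rho=2^{-j}$ and $(z,b)\in\Gamma_1$, we have $F(\rho z,\rho b)=\sqrt\rho\,B^{(j)}(z,b)+O(\rho^2)$. The lemma follows. ∎

Fix an outcome and let $N$ be large. Reachable points satisfy $L_N(\mu)\le L_N(\mu^N)\le\frac12-c$. If $w\le0$, every rule $\{g_\mu>\text{const}\}$ has true error at least $1/2$, so $L_N(\mu)\ge\frac12-\Delta_N$. Hence reachable points have $w>0$. Also, $R(a,h)\to1/2$ as $h\to\infty$, uniformly for $|a|\le1$. So reachable points with $|z|\le1$ have $h\le H$ for a constant $H$. We treat three ranges of $b$.

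*Small bandwidths.* Since $F(0,0)=0$, there is $b_0\in(0,\rho/2)$ such that the minimum of $F$ on $\{|z|\le b_0,\ b\le b_0\}$ exceeds its maximum on $\Gamma_\rho$. The same strict separation holds for $F_N$. The initial point has $b\to\infty$, so a path from it to this set must cross $\Gamma_\rho$. Hence no point of the set is reachable.

*Large bandwidths.* Since $EG=0$,

$$\frac{\partial_hR(a,h)}h=\frac{E[G\,\partial_1R(a+hGe_1)]}{h}=E\Big[G^2\int_0^1\partial_1^2R(a+vhGe_1)\,dv\Big].$$

The right side is continuous on $h\ge0$. At $a=0$ it is positive: it equals $\kappa EG^2$ for $h=0$, and $\partial_1R(ve_1)$ has the sign of $v$. It is therefore bounded below for small $|a|$ and $h\le H$. With (10), this gives a constant $b_1>b_0$ such that

$$\partial_bF_N(z,b)\ge cb-CKb^{-1}(2+b)^{2/3}\ge1\qquad(|z|\le1,\ b_1\le b\le H/\ell).\tag{15}$$

*Intermediate bandwidths.* On the first axis, $B$ is Brownian motion. With $k=S'$, the random parts of $\partial_1F(0,b)$ and $\partial_bF(0,b)$ are the Wiener integrals of $b^{-1}k(v/b)$ and $vb^{-2}k(v/b)$. One kernel is even and the other odd, so the pair is a nondegenerate Gaussian vector. By Bulinskaya's lemma it vanishes for no $b>0$. By compactness there is $0<\delta\le\min(b_0,1)$ such that

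$$|\partial_1F_N|+|\partial_bF_N|\ge c\tag{16}$$

for $|z|\le\delta$ and $b_0\le b\le b_1$.

Combining the three ranges, every reachable point with $|z|\le\delta$ has $b>b_0$ and satisfies (16). It remains to compare (16) with $\nabla L_N$.

Translating both means along $e_1$ changes $a_1$ at unit rate, and this direction has norm $\sqrt2$. Dilating the means about their midpoint fixes $a$ and changes $h$ at rate $-h$. That direction has norm $|\mu_1-\mu_0|/\sqrt2\le1/h$. Therefore

$$\|\nabla L_N\|\ge\max\big(\kappa\ell|\partial_1F_N|/\sqrt2,\ \kappa\ell^3b^2|\partial_bF_N|\big)\ge c/N .$$

If instead $|z|>\delta$, then (11) gives $\mathcal E\ge cN^{-2/3}$. So, almost surely, (7) holds for all large $N$ with a random $c>0$. A small enough deterministic $c$ then works with probability at least $1-\eta$.

For the converse, the ML estimate has $a=O_P(N^{-1/2})$, so we may add $z\to0$ to (13). Dilate the means until $b=b_1$. By (15) this is a descent path, and it ends with $F_N\le C_1$. Then follow (2). By (14), $z$ stays bounded, so $\mathcal E\le CN^{-2/3}$ throughout. Since $\int_0^\infty\|\nabla L_N\|^2d\tau\le1$, the gradient takes arbitrarily small values. ∎

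## Appendix C

We prove Lemma 1. From here on, $d=1$ and $S=\Phi$.

We first record a *gate argument*. Let $f$ be continuous with $\|f\|_3<\infty$, and suppose $f(p)<f(p')$. For all small $b_*$,

$$\sup_{b\le b_*}f(p,b)<\inf_{b\le b_*}f(p',b).\tag{17}$$

This inequality persists for all functions close to $f$ in $\|\cdot\|_3$. A descent path of such a function within $\{b\le b_*\}$ cannot visit $z=p$ and later $z=p'$. Such pairs are plentiful for $F$. By the Cameron–Martin theorem, $F$, like $B$, is almost surely monotone on no interval.

Let $U=\partial_zF=z+\partial_zB$. For large $b$, (10) shows that $U$ has the sign of $z$ when $|z|\ge b$, and that $|U_z-1|\le CKb^{-4/3}$ when $|z|\le b$. So $U(\cdot,b)$ has exactly one zero $X(b)$, with $|X(b)|<b$, and $J(b)\to1$ as $b\to\infty$.

Continue this zero by the implicit function theorem to a maximal interval $(\bar b,\infty)$ on which $J>0$. Suppose $\bar b>0$. By (10) the zeros of $U$ stay bounded as $b\downarrow\bar b$, so the curve has an accumulation point $(\bar z,\bar b)$. There $U=0$, and $U_z=0$ by maximality.

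The random parts of $U$, $U_z$, and $U_{zz}$ are Wiener integrals of three linearly independent kernels. By Bulinskaya's lemma they have no common zero, so $U_{zz}(\bar z,\bar b)\ne0$. The heat equation now gives

$$U(\bar z+v,\bar b+s)=U_{zz}(\bar z,\bar b)\,(v^2/2+\bar bs)+o(v^2+|s|).$$

This has no small zero with $s>0$, a contradiction. Hence $\bar b=0$. Any other continuous curve of zeros agrees with $X$ for large $b$, and therefore everywhere, by the implicit function theorem.

Put $V(b)=F(X(b),b)$. Then

$$V'(b)=bJ(b)>0,\tag{18}$$

so the curve is a descent path as $b$ decreases. Since $F(z,b)\to\infty$ as $|z|\to\infty$, uniformly for $b\le1$, $X$ is bounded on $(0,1]$.

If $X$ had two limit points at zero, it would cross the interval between them infinitely often in both directions. The gate argument excludes this, so $Z$ exists. If $Z=0$, the curve would cross the surface of Lemma 2 at a negative value and then descend to $F(0)=0$, which is impossible.

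Finally, (10) gives $J(b)\le Cb^{-2}$ for $b\le1$, so $\Psi(0+)=\infty$. Since $J\to1$ at infinity, $\Psi$ is finite and tends to zero there. ∎

## Appendix D

We prove Theorem 2 by following the flow through successive ranges of the bandwidth.

*Initial phase.* Consider (8) with $R$ in place of $R_N$, started at $\mu^*$. Here

$$R(t,h)=\frac12\left[\Phi\Big(\frac{t-\theta}{\sqrt{1+h^2}}\Big)+\Phi\Big(\frac{-t-\theta}{\sqrt{1+h^2}}\Big)\right].$$

The ratio $\partial_tR/t$ extends to a positive continuous function on $\{h\ge0\}$, so $|t|$ does not increase. The objective stays below its initial value, which is less than $1/2$, so $h$ is bounded. It follows that $t\to0$ exponentially. Then $\partial_t^2R$ eventually lies between positive constants, so $h^{-4}$ grows linearly. Thus $h\to0$ and $t/h\to0$.

Fix $\eta\in(0,1/2)$ and consider the wedge

$$\mathcal W=\{|t|\le h,\ \ell b_1\le h\le h_0\},\qquad b_1\ge1 .$$

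In it, (10) gives $|\partial_t^2(R_N-R)|\le CKb^{-4/3}$ and $|\partial_tR_N(0,h)|\le CKhb^{-4/3}$. For a small deterministic $h_0$ and any sufficiently large $b_1$, we therefore have in $\mathcal W$

$$|\partial_t^2R_N-\kappa|\le\eta\kappa,\qquad|\partial_tR_N(0,h)|\le\kappa h/4.\tag{19}$$

So $h$ decreases in $\mathcal W$, with $|h'|\le3\kappa h^5$. On the sides $|t|=h$ we have $|t|'\le-\kappa h/8$. Taking $h_0^4<1/24$, the flow can leave $\mathcal W$ only through $b=b_1$.

Choose a time $T$ at which the population flow has $|t|<h<h_0$. Since $\Delta_N\to0$, the vector field (8) converges to the population field uniformly on compact subsets of $\{h>0\}$. By Gronwall's inequality, the empirical flow lies in $\mathcal W$ at time $T$ for large $N$. Until it leaves,

$$\big|h(\tau)^{-4}-h(T)^{-4}-8\kappa(\tau-T)\big|\le8\kappa\eta(\tau-T).\tag{20}$$

*Proof of (a).* Put $h_N=(8\kappa\tau_N)^{-1/4}$ and $s_N=(Nh_N)^{-1/2}$. Since $\tau_N=o(\ell^{-4})$, (20) keeps the flow in $\mathcal W$ on $[T,\tau_N]$. As $\eta$ is arbitrary, it also gives $h(\tau_N)/h_N\to1$. Define

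$$\zeta(h)=\partial_tR_N(0,h)=\frac1{Nh}\sum_iy_i\,\phi(x_i/h).$$

The summands are centered by symmetry. Since $h_N\to0$ and $Nh_N\to\infty$, Lindeberg's theorem gives

$$\zeta(h_N)/s_N\Rightarrow\mathcal N\big(0,\ \phi(\theta)/(2\sqrt\pi)\big).\tag{21}$$

We also have $\zeta(h)=\kappa\ell\,\partial_zB_N(0,b)$. Apply (10) to $\rho^{-1/2}B_N(\rho\,\cdot)$ with $\rho=h_N/\ell$, and use (12). This yields $|\zeta'(h)|\le O_P(1)\,s_N/h$ uniformly for $h\ge h_N/2$. Hence, on that range,

$$|\zeta(h)-\zeta(h_N)|\le O_P(1)\,s_N\,|\log(h/h_N)|.\tag{22}$$

By (19), $t'=-\frac12[\zeta(h)+A(\tau)t]$ with $|A-\kappa|\le\eta\kappa$. With $\Pi(\tau)=\exp(-\frac12\int_\tau^{\tau_N}A)$, we obtain

$$t(\tau_N)=\Pi(T)\,t(T)-\frac12\int_T^{\tau_N}\Pi(\tau)\,\zeta(h(\tau))\,d\tau .$$

For small $\eta$ the first term is $o(N^{-1/2})$, by the lower bound on $\tau_N$.

Next, $\int_T^{\tau_N}\Pi\,|\log(h/h_N)|\,d\tau\to0$. On $[T,\tau_N/2]$ this holds because $\Pi\le e^{-c\tau_N}$ and the logarithm is $O(\log\tau_N)$. On $[\tau_N/2,\tau_N]$ it holds because $|\log(h(\tau)/h(\tau_N))|\le C(\tau_N-\tau)/\tau_N$.

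Finally, $\frac\kappa2\int_T^{\tau_N}\Pi$ is within $2\eta+o(1)$ of one. With (22), these estimates give

$$|\kappa t(\tau_N)+\zeta(h_N)|\le2\eta|\zeta(h_N)|+o_P(s_N).$$

Let $\eta\to0$. Since $\mathcal E=\frac12\kappa t^2(1+o(1))$ as $t\to0$, (9) follows from (21).

*Proof of (b).* In the time $r=8\kappa\ell^4\tau$, (8) reads

$$\frac{dz}{dr}=-\frac{\partial_zF_N}{16\ell^4},\qquad\frac{d(b^{-4})}{dr}=\partial_z^2F_N.\tag{23}$$

Enlarge $b_1$ so that $|X(b)|<b$ and $\partial_z^2F\ge1/2$ whenever $b\ge b_1$ and $|z|\le b$. Fix $b_0\in(0,b_1)$. For small $\delta$, we have $\partial_z^2F\ge c>0$ on the tube

$$\{|z-X(b)|\le\delta,\ b_0\le b\le2b_1\}.$$

Consider the sides of the tube, together with the part of $\mathcal W$ outside it where $b\le2b_1$. On this set, for large $N$, $\mathrm{sgn}(z-X(b))\,\partial_zF_N\ge c'\delta$. Therefore, on the same set,

$$\frac d{dr}|z-X(b)|\le C-\frac{c'\delta}{16\ell^4}\to-\infty .$$

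By (19), the passage from $b=2b_1$ to $b=b_1$ takes an $r$-time bounded away from zero. So the flow enters the tube before reaching $b_1$. It stays there, with $b$ decreasing, until $b=b_0$.

In the tube, $\partial_z^2F_N=J(b)+O(\delta)+o(1)$. By (23), the $r$-time from $b_1$ to any $b\in[b_0,b_1]$ is $\Psi(b)-\Psi(b_1)+O(\delta)+o(1)$. The $r$-time needed to reach $b_1$ is at most $2b_1^{-4}+o(1)$, and $\Psi(b_1)\le2b_1^{-4}$.

Let $N\to\infty$, then $\delta\to0$, then $b_1\to\infty$. The first passage time to each $b>0$ tends to $\Psi(b)$, and the position at that time tends to $X(b)$, locally uniformly in $b$. Inverting $\Psi$ proves (b).

*Proof of (c).* Fix $\delta>0$. Since $F$ is monotone on no interval, we can choose

$$Z-\delta<q'<q<Z<p<p'<Z+\delta,\qquad F(q)<F(q'),\quad F(p)<F(p').$$

Take $b_*$ so small that (17) holds for $F$ and both pairs, and that $X(b)\in(q,p)$ for $b\le b_*$. We construct a region that keeps the bandwidth below $b_*$.

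Since $J(b_*)>0$, there are $z_-<X(b_*)<z_+$ with $F(\cdot,b_*)\ge V(b_*)$ on $[z_-,z_+]$, and with strict inequality at the ends. Hold $F$ fixed, and let $W$ be an auxiliary Brownian motion. The process

$$F\big(z_++W_s,\ \sqrt{b_*^2-s}\,\big),\qquad0\le s\le b_*^2,$$

is a continuous martingale that starts above $V(b_*)$. By optional stopping, it avoids $V(b_*)$ with positive probability. Hence there is a continuous $\gamma_+:[0,b_*]\to\mathbb R$ with $\gamma_+(b_*)=z_+$ and $F(\gamma_+(b),b)>V(b_*)$ throughout. By (18) it never meets $X$, so $\gamma_+>X$. Construct $\gamma_-<X$ from $z_-$ in the same way.

On the top and sides of the bounded region

$$\Omega=\{\gamma_-(b)<z<\gamma_+(b),\ 0<b<b_*\}$$

we have $F_N\ge V(b_*)-o(1)$. By the proof of (b), the flow reaches $b=b_*/2$ at a time $\tau=O(N^{4/3})$, with $z=X(b_*/2)+o(1)$. It is then in $\Omega$, with $z\in(q,p)$ and $F_N=V(b_*/2)+o(1)$.

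Since $V(b_*/2)<V(b_*)$, the flow cannot reach the top or sides of $\Omega$. It cannot reach $b=0$ either, because $w$ is finite at all times. So it stays in $\Omega$ forever, and the gate argument confines $z$ to $(q',p')$. As $\delta$ is arbitrary, almost surely

$$\sup_{\tau\ge\tau_N}|t(\tau)/\ell-Z|\to0\qquad\text{whenever }\tau_N/N^{4/3}\to\infty.\tag{24}$$

This proves (c). ∎

## Appendix E

We prove Theorem 3. First we exhibit a shape near which $X$ cannot end. Then we show that this shape occurs at every local minimum of $F$.

Let $\varepsilon<1/4$, and let $\chi:\mathbb R\to[0,1]$ be continuous. Suppose $\chi$ vanishes at $-1,0,1$ and equals one outside the $\varepsilon$-neighborhoods of these points. Put

$$f_0(z)=(z-3)^2\chi(z),\qquad\Sigma=\{|z|=2,\ 0<b\le1\}\cup\{|z|\le2,\ b=1\}.$$

The smoothing of $(z-3)^2$ has derivative $2(z-3)\le-2$ on $\Sigma$. The difference $f_0-(z-3)^2$ is supported in $[-5/4,5/4]$ and has $L^1$ norm $O(\varepsilon)$. The kernel $b^{-2}\phi'((z-v)/b)$ is bounded for $(z,b)\in\Sigma$ and $|v|\le5/4$. We may therefore fix $\varepsilon$ so that $\partial_zf_0\le-1$ on $\Sigma$.

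Call a point $m$ *shielded* if $f_0$ is a limit point in $\|\cdot\|_3$, as $\lambda\downarrow0$, of the functions

$$f_\lambda(z)=\lambda^{-1/2}\big[F(m+\lambda z)-F(m)\big].$$

*The point $Z$ is not shielded.* Suppose it is. Since $f_0(\pm1)<f_0(\pm1/2)$, there is $b_*\in(0,1)$ for which $f_0$ satisfies (17) with $(p,p')=(1,1/2)$ and $(p,p')=(-1,-1/2)$. Choose $\lambda$ so that $f_\lambda$ also satisfies these two inequalities, and so that $\partial_zf_\lambda<0$ on $\Sigma\cap\{b\ge b_*\}$.

The curve $\tilde X(b)=(X(\lambda b)-Z)/\lambda$ consists of zeros of $\partial_zf_\lambda$. As $b\downarrow0$, it is a descent path of $f_\lambda$ that ends at $0$. The gate argument gives $|\tilde X(b_*)|<1$. Followed upward from $b_*$, the curve must then meet $\Sigma\cap\{b\ge b_*\}$, where $\partial_zf_\lambda\ne0$. This is a contradiction.

*Almost surely every local minimizer of $F$ is shielded.* For continuous functions of at most quadratic growth, being shielded at $m$ depends only on the increments near $m$. Indeed, if two such functions agree near $m$, their rescalings differ by at most $C\lambda^{3/2}z^2$.

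Let $W$ be a two-sided three-dimensional Brownian motion. Its law has full support, for $\|\cdot\|_3$, among continuous paths that vanish at zero and are $o(|z|^3)$. This holds because smooth compactly supported Cameron–Martin shifts are dense in that space. Since $f_0\ge0$ and $f_0(0)=0$, the process $|W|$ lies in any given ball around $f_0$ with positive probability.

Dyadic rescaling of $W$ is ergodic, as in Lemma 2. So the rescalings of $|W|$ almost surely visit each such ball infinitely often. Thus $0$ is almost surely shielded for $|W|$, the two-sided Bessel process of dimension three.

Now consider Brownian motion on a compact interval, and let $m$ be its almost surely unique minimizer. Given $m$, its increments from $m$ to the left and to the right are independent Brownian meanders [14]. The law of a meander is absolutely continuous with respect to that of the three-dimensional Bessel process of the same duration [15]. Hence $m$ is almost surely shielded.

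By the Cameron–Martin theorem, the same holds for the minimizer of $F$ on each interval with rational end points. Every local minimizer of $F$ is one of these countably many points. Therefore $Z$ is not a local minimizer, and $\Lambda>0$.

Finally, (14) and local uniform convergence give $\min F_N\to\min F$. By (24), almost surely and uniformly for $\tau\ge\tau_N$,

$$\frac{D_N(\tau)}{N\kappa\ell^2}=F_N\big(t(\tau)/\ell\big)-\min F_N\to\Lambda .$$

Since $N\kappa\ell^2=(\phi(\theta)N/\theta)^{1/3}$, the proof is complete. ∎
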